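\documentclass[conference,onecolumn,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[nospace]{cite}

\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Proposition}[Lemma]{\bf Proposition}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{Remark}

\def\E{{\mathbf E}}
\def\Var{{\mathrm{Var}}}
\def\Y{{\mathcal{Y}}}
\def\Z{{\mathcal{Z}}}
\def\eps{{\epsilon}}

\allowdisplaybreaks

\begin{document}

\title{Tight Lautum Information Bounds on the Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask the following question: if the lautum information between the input and output of a learning algorithm is at most $\ell$ under \emph{every} i.i.d.\ source, how much can the algorithm overfit? Change of measure bounds the probability of a large error by about $1-e^{-\ell}$, however many samples are used. We determine the worst case up to absolute constants. For $n$ samples from an alphabet of size $k$, bounded losses, $\ell\ge1$ and $\delta\le1/8$, the smallest squared generalization error that can be guaranteed with probability $1-\delta$ is of order
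\[
\min\Big\{1,\ \frac{k+\log(1/\delta)}{n},\ \frac{\ell\sqrt{k\log(1/\delta)}}{\delta n}\Big\}.
\]
Thus bounded lautum information enforces a small error $\eps$ once $n$ exceeds $\sqrt{k}/\eps^2$, and below this threshold the value $1-e^{-\ell}$ is asymptotically attained. If the constraint also covers independent samples that are not identically distributed, the dependence on the alphabet disappears.
\end{abstract}

\section{Introduction}

A learning algorithm whose output $Y$ depends weakly on its training sample $X$ should generalize. Russo and Zou~\cite{RussoZou} and Xu and Raginsky~\cite{XuRaginsky} made this precise for the expected error, with dependence measured by mutual information. Bassily \emph{et al.}~\cite{Bassily} and Feldman and Steinke~\cite{FeldmanSteinke} bounded the probability of a large error. Issa \emph{et al.}~\cite{IEG} sharpened their bound and gave analogues for maximal leakage, for $J_\infty$, and for the lautum information $L(X;Y)=D(P_XP_Y\|P_{XY})$ of Palomar and Verd\'u~\cite{lautum}. Further measures are treated in~\cite{EGI,LiuFanGunduz}.

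Lautum information is the exception among the four measures of~\cite{IEG}. With the dependence held fixed, the other three bounds vanish as the sample grows, whereas the lautum bound tends to $1-e^{-L(X;Y)}$. The reason is that an algorithm which knows the source can release its sample with probability $1-e^{-\ell}$, and a simulated sample otherwise, at a cost of only $\ell$ nats. Later generalization bounds involving lautum information apply it to individual samples~\cite{Wasserstein,Convexity} or concern particular algorithms~\cite{Gibbs}.

A learner, however, does not know its source. In this paper we therefore require $L(X;Y)\le\ell$ for all i.i.d.\ sources, as Bassily \emph{et al.}~\cite{Bassily} do for mutual information. The algorithm must now learn whatever it wants to simulate. To our knowledge, it has not been asked whether this prevents overfitting.

We give matching upper and lower bounds in the sample size, the alphabet size $k$, the budget $\ell\ge1$ and the confidence. For fixed $\ell$ and confidence, order $\sqrt k/\eps^2$ samples are necessary and sufficient to guarantee a small error $\eps$. This lies strictly between the $1/\eps^2$ of mutual information and the $k/\eps^2$ of an unconstrained algorithm. The upper bound perturbs the source at random, by slightly less than the sample can detect. The lower bound is attained by an algorithm that tests for such perturbations before it overfits. Finally, we show that a constraint over all product inputs restores the rate of mutual information.

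\section{Main Results}

Let $\Z=\{1,\dots,k\}$ with $k\ge2$, and let $X=(Z_1,\dots,Z_n)\sim\mu^n$ for a distribution $\mu$ on $\Z$. An algorithm is a channel $P_{Y|X}$ from $\Z^n$ to a finite set $\Y$ of any size, and each $y\in\Y$ has a loss function $f_y:\Z\to[0,1]$. Write $\mu(f)$ for the mean of $f$ under $\mu$, and $\hat\mu_x$ for the empirical distribution of $x$. The generalization error and the large error event are
\[
G(x,y):=\mu(f_y)-\hat\mu_x(f_y),\qquad E_\eps:=\{(x,y):|G(x,y)|>\eps\}.
\]
We abbreviate $G(X,Y)$ to $G$. Logarithms are natural. The measure of dependence is
\[
\Lambda:=\sup\{L(X;Y):\ P_X=\nu^n,\ \nu\text{ a distribution on }\Z\},
\]
which is a function of the algorithm alone. Let $\eps^\star=\eps^\star(n,k,\ell,\delta)$ be the infimum of those $\eps$ for which $P_{XY}(E_\eps)\le\delta$ holds for all $\mu$, all losses, and all algorithms with $\Lambda\le\ell$. We will show that $(\eps^\star)^2$ has the order of
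\begin{align}\label{eq:Phi}
\Phi:=\min\Big\{1,\ \frac{k+t}{n},\ \frac{\ell\sqrt{kt}}{\delta n}\Big\},\qquad t:=\log\frac1\delta .
\end{align}
The standard concentration inequalities used below can be found in~\cite{BLM}.

\subsection{Lautum Information Bound}

We start with a source that is itself random. Lautum information is the KL risk incurred when the output distribution of the algorithm is predicted by running it on an independent sample. It is therefore at least the corresponding Bayes risk.

\begin{Lemma}\label{lem:bayes}
Suppose that, given a random variable $W$, the samples $X$ and $X'$ are independent with a common law $P_W$. Let $Y$ be the output of the algorithm on $X$. If $L(X;Y)\le\ell$ under each input law $P_w$, then $I(W;Y|X')\le\ell$. If, moreover, $\xi(W,X',y)$ is centered and $\sigma^2$-subgaussian given $X'$ for each $y$, then
\begin{align}\label{eq:second}
\E[\xi(W,X',Y)^2]\le(4\ell+2)\sigma^2 .
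\end{align}
\end{Lemma}

\begin{IEEEproof}
Let $Q_w$ be the output law under $P_w$. The assumption reads $\sum_{x'}P_w(x')D(Q_w\|P_{Y|X}(\cdot|x'))\le\ell$. Given $(W,X')$, the law of $Y$ is $Q_W$. Averaging over $W$, we get
\[
\ell\ \ge\ \E\, D\big(P_{Y|W,X'}\,\|\,P_{Y|X}(\cdot|X')\big)
=I(W;Y|X')+\E\, D\big(P_{Y|X'}\,\|\,P_{Y|X}(\cdot|X')\big)\ \ge\ I(W;Y|X').
\]
Subgaussianity gives $\E[e^{\xi(W,X',y)^2/(4\sigma^2)}|X']\le\sqrt2$ for each $y$. The Donsker--Varadhan inequality, applied conditionally on $X'$, then yields $\E[\xi(W,X',Y)^2]/(4\sigma^2)\le\ell+\log\sqrt2$.
\end{IEEEproof}

We will draw the source from a Dirichlet prior centered at $\mu$. Conjugate priors play a similar role in the fingerprinting argument of Steinke and Ullman~\cite{SteinkeUllman} and in Elder's Bayesian adaptive data analysis~\cite{Elder}. Here we also have to return from the prior to the fixed source $\mu$. The next lemma shows how concentrated the prior should be for this purpose. In the rest of this subsection, we discard the symbols with $\mu(z)=0$ and use $k$ only as an upper bound on the number that remain.

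\begin{Lemma}\label{lem:polya}
Let $1\le t\le k$ and $M=4n\sqrt{kt}$. Let $\Pi=\E[\nu^n]$ for $\nu\sim\mathrm{Dirichlet}(M\mu)$, and let $R(x)=\Pi(x)/\mu^n(x)$. Then
\[
\mu^n\big(R<e^{-2}\big)\le e^{-2t}+2\sqrt{t/k}.
\]
\end{Lemma}

\begin{IEEEproof}
All expectations in this proof are under $\mu^n$. Note that $M\ge4n$. Under $\Pi$, the law of $Z_{j+1}$ given the past is $\mu_j=(M\mu+\sum_{i\le j}\mathbf 1_{Z_i})/(M+j)$, where $\mathbf 1_z$ is the point mass at $z$. Hence $R=\prod_{j=0}^{n-1}R_j$ with $R_j=\mu_j(Z_{j+1})/\mu(Z_{j+1})\ge M/(M+n)$. Define
\[
V_j=\sum_z\frac{\mu(z)^2}{\mu_j(z)}-1=\sum_z\frac{(\mu_j(z)-\mu(z))^2}{\mu_j(z)},\qquad V=\sum_{j=0}^{n-1}V_j .
\]
Given $Z_1,\dots,Z_j$, the means of $R_j$ and $1/R_j$ are $1$ and $1+V_j$. Set $\lambda=2t$. For $v\ge M/(M+n)$,
\[
v^{-\lambda}-1+\lambda(v-1)\le2\lambda^2\,(v+1/v-2).
\]
Indeed, both sides and their first derivatives vanish at $v=1$. The second derivatives are ordered because $\frac12\lambda(\lambda+1)v^{1-\lambda}\le\lambda^2e^{\lambda n/M}$ and $\lambda n/M\le1/2$. It follows that $\E[R_j^{-\lambda}|Z_1,\dots,Z_j]\le e^{2\lambda^2V_j}$, and so $\E[R^{-\lambda}e^{-2\lambda^2V}]\le1$. By Markov's inequality,
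\begin{align}\label{eq:mart}
\mu^n\big(R<e^{-2},\ V\le 1/(4t)\big)\le e^{-2t}.
\end{align}

It remains to control $V$. Since $\mu_j\ge M\mu/(M+j)$ and $\E(\mu_j(z)-\mu(z))^2\le j\mu(z)/(M+j)^2$, we have $\E V_j\le jk/M^2$. Thus $\E V\le n^2k/(2M^2)=1/(32t)$.

For the variance, note that $V_0=0$ and fix $j\ge1$. Let $N_z$ be the number of occurrences of $z$ in $Z_1,\dots,Z_{j-1}$. Put $a_z=M+N_z/\mu(z)$, whose mean is $\bar a=M+j-1$. Then
\[
V_j+1=(M+j)\Big(\sum_z\frac{\mu(z)}{a_z}-\phi(Z_j)\Big),\qquad
\phi(z):=\frac1{a_z^2}-\frac{1}{a_z^2\,(\mu(z)a_z+1)} .
\]
As $a_z,\bar a\ge M$ and $\mu(z)a_z+1\ge2\sqrt{M\mu(z)}$,
\[
\big|\phi(z)-\bar a^{-2}\big|\le\frac{2|a_z-\bar a|}{M^3}+\frac{1}{2M^{5/2}\sqrt{\mu(z)}} .
\]
Moreover, $\sum_z\mu(z)\E(a_z-\bar a)^2\le nk$. So the $L^2$ norm of $\phi(Z_j)-\bar a^{-2}$ is at most $2\sqrt{nk}\,M^{-3}+\frac12\sqrt k\,M^{-5/2}\le\frac32\sqrt k\,M^{-5/2}$. Since $V_j$ is symmetric in $Z_1,\dots,Z_j$, the Efron--Stein inequality gives
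\[
\Var(V_j)\le j\,\E\,\Var(V_j|Z_1,\dots,Z_{j-1})\le n(M+n)^2\frac{9k}{4M^5}\le\frac{4nk}{M^3}.
\]
By the triangle inequality in $L^2$, $\Var(V)\le4n^3k/M^3=1/(16t\sqrt{kt})$. Chebyshev's inequality with deviation $7/(32t)$ shows that $\mu^n(V>1/(4t))\le\frac{64}{49}\sqrt{t/k}$. Together with~\eqref{eq:mart}, this proves the lemma.
\end{IEEEproof}

\begin{Theorem}\label{thm:upper}
Given $n\ge1$, $k\ge2$, $\ell\ge1$ and $\delta\in(0,1/8]$, we have $(\eps^\star)^2\le240\,\Phi$. In particular, if $\Lambda\le\ell$, then under every source, with probability at least $1-\delta$,
\begin{align}\label{eq:upper}
G^2\le\frac{240\,\ell\sqrt{k\log(1/\delta)}}{\delta n}.
\end{align}
\end{Theorem}

\begin{IEEEproof}
We always have $|G|\le\frac12\|\hat\mu_X-\mu\|_1\le1$. The middle term has mean at most $\frac12\sqrt{k/n}$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{t/(2n)}$ with probability at most $\delta$. Hence $(\eps^\star)^2\le\min\{1,(k+t)/n\}$, and it suffices to prove~\eqref{eq:upper}. If $\sqrt{t/k}>\delta/4$, then $k+t\le5\sqrt{kt}/\delta$ and~\eqref{eq:upper} already follows. So assume $\sqrt{t/k}\le\delta/4$, and take $M$ as in Lemma~\ref{lem:polya}.

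Apply Lemma~\ref{lem:bayes} with $W=\nu\sim\mathrm{Dirichlet}(M\mu)$ and $P_W=\nu^n$, and write $\E_\Pi$ for expectation in this model. The function $G$ is still defined with the fixed source $\mu$. Let $\rho=n/(M+n)$ and $\bar\mu_x=(1-\rho)\mu+\rho\hat\mu_x$, and set
\[
\xi(\nu,X',y)=\nu(f_y)-\bar\mu_{X'}(f_y).
\]
Given $X'$, the law of $\nu$ is $\mathrm{Dirichlet}((M+n)\bar\mu_{X'})$. The mass of any set is then either constant or $\mathrm{Beta}(\alpha,\beta)$ with $\alpha+\beta=M+n$. By~\cite[Theorem 1]{MarchalArbel}, a $\mathrm{Beta}(\alpha,\beta)$ variable is $\frac1{4(\alpha+\beta+1)}$-subgaussian about its mean. Jensen's inequality extends this to $\nu(f_y)=\int_0^1\nu\{f_y>\tau\}\,d\tau$. Therefore~\eqref{eq:second} gives $\E_\Pi[\xi^2]\le(\ell+\frac12)/(M+n)$.

Now condition on $(X,Y)$ instead. The conditional means of $\nu$ and of $\hat\mu_{X'}$ both equal $\bar\mu_X$, so
\[
\E_\Pi[\xi(\nu,X',Y)|X,Y]=(1-\rho)\big(\bar\mu_X(f_Y)-\mu(f_Y)\big)=-\rho(1-\rho)\,G .
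\]
By Jensen's inequality, $M\ge4n$ and $\ell\ge1$,
\[
\E_\Pi[G^2]\le\Big(\ell+\frac12\Big)\frac{(M+n)^3}{n^2M^2}\le\frac{3\ell M}{n^2}=\frac{12\,\ell\sqrt{kt}}{n}.
\]
Finally, $\mu^n(x)\le e^2\Pi(x)$ whenever $R(x)\ge e^{-2}$. Under the source $\mu$, Lemma~\ref{lem:polya} and Markov's inequality thus give
\[
P_{XY}(E_\eps)\le e^{-2t}+2\sqrt{t/k}+\frac{12e^2\ell\sqrt{kt}}{n\eps^2}.
\]
For $\eps^2=240\,\ell\sqrt{kt}/(\delta n)$, the three terms are at most $\delta/8$, $\delta/2$ and $3\delta/8$.
\end{IEEEproof}

\subsection{Matching Lower Bound}

The extremal algorithm releases a random hash of part of its sample, but only if another part looks uniform. Otherwise it releases noise. Let $u$ be the uniform distribution on $\Z$. As in the leftover hash lemma~\cite{ILL}, the divergence between the hashed sample and noise is controlled by $\|\nu-u\|_2^2$. We therefore need a test whose acceptance probability offsets this quantity for every $\nu$. We use a smooth version of the collision tests of~\cite{GoldreichRon,Paninski}.

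\begin{Lemma}\label{lem:test}
Let $s\ge2$ and $r\ge1$ be integers with $rk\ge2s$. Let $\tilde u$ be the law of $s$ draws without replacement from an urn holding $r$ copies of each symbol, and let $S=\tilde u/u^s$. Then $D(\tilde u\|u^s)\le s^2/(r^2k)$. Moreover, for every $\nu$,
\begin{align}\label{eq:sound}
\|\nu-u\|_2^2\ \E_{\nu^s}[S]\le\frac{2r}{s(s-1)}.
\end{align}
\end{Lemma}

\begin{IEEEproof}
Let $K=rk$. The first claim is due to Stam~\cite{Stam}, and we recall the argument. After $j$ draws, each symbol count has variance $\frac{j(k-1)(K-j)}{k^2(K-1)}$. The expected $\chi^2$-divergence of the next draw from $u$ is therefore $\frac{(k-1)j}{(K-1)(K-j)}\le\frac{2j}{rK}$. Now use $D\le\chi^2$ and sum over $j<s$.

For~\eqref{eq:sound}, give each ball with symbol $z$ the weight $k\nu(z)$. This defines a vector $w\in\mathbb R_+^K$ with average $1$. Let $\bar e_j(w)$ be the average product of $j$ distinct coordinates of $w$. Then
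\[
\E_{\nu^s}[S]=\E_{\tilde u}\Big[\prod_{i\le s}k\nu(Z_i)\Big]=\bar e_s(w).
\]
As in the classical proof of Newton's inequalities~\cite{HLP}, differentiate $\prod_i(\tau+w_i)=\sum_j\binom Kj\bar e_j(w)\tau^{K-j}$ exactly $K-s$ times. The result is a multiple of $\sum_{j\le s}\binom sj\bar e_j(w)\tau^{s-j}$, and by Rolle's theorem its roots are real and nonpositive. Hence there is $v\in\mathbb R_+^s$ with $\bar e_j(v)=\bar e_j(w)$ for all $j\le s$. The cases $j=1,2$ show that $v$ has average $1$ and that
\[
a^2:=\sum_{i\le s}(v_i-1)^2=s(s-1)\big(1-\bar e_2(w)\big)=\frac{s(s-1)}{K(K-1)}\sum_{i\le K}(w_i-1)^2\ge\frac{s(s-1)}r\|\nu-u\|_2^2 .
\]
We may assume that $a>0$ and all $v_i>0$, since otherwise~\eqref{eq:sound} is trivial. The function
\[
\omega(x)=\frac{x-\log(1+x)}{x^2}=\int_0^1\frac{\tau\,d\tau}{1+\tau x}
\]
is decreasing on $(-1,\infty)$, and $v_i-1\le a$. This gives the usual self-concordance estimate~\cite{Nesterov}:
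\[
-\log\bar e_s(w)=-\sum_i\log v_i=\sum_i(v_i-1)^2\omega(v_i-1)\ge a^2\omega(a)=a-\log(1+a).
\]
So the left-hand side of~\eqref{eq:sound} is at most $\frac r{s(s-1)}\,a^2(1+a)e^{-a}$. The function $a^2(1+a)e^{-a}$ is largest at $a=1+\sqrt3$, where it is less than $2$.
\end{IEEEproof}

\begin{Proposition}\label{prop:alg}
Let $k$ be a power of two and $n^{-1/2}\le\eps\le2^{-7}\min\{1,\sqrt{k/n}\}$. Given $p\in(0,1)$, $\theta\in(0,1]$ and $\gamma\in(0,k]$, there is an algorithm with $\{0,1\}$-valued losses such that
\begin{align}\label{eq:cost}
\Lambda\le\log\frac1{1-p}+2^{13}\,\theta\eps^2\Big(1+\frac n{\sqrt{k\gamma}}\Big)
\end{align}
and, under the source $\mu=u$,
\begin{align}
P_{XY}(G>\eps)&\ge p-\sqrt{\gamma/8}-\frac1{n\eps^2}&&\text{if }\theta=1,\label{eq:often}\\
P_{XY}(G>\eps)&\ge0.45\,p\theta\Big(1-\frac{\gamma/4+1/e}{\log(1/\theta)}\Big)&&\text{if }\theta<1.\label{eq:rare}
\end{align}
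\end{Proposition}

\begin{IEEEproof}
Let $d=16\eps n$, so that $d\le n/8$ and $d^2\le nk/64$. Let $b$ be the largest power of two not exceeding $\min\{k,d\}$, and let $m=\lceil d^2/b\rceil$. Then $b$ divides $k$, and
\[
b\ge\min\{k,d/2\}\ge2^{10}n\eps^2,\qquad d^2\le mb\le2d^2,\qquad b\le m\le\max\{2d^2/k,\,4d\}\le n/2 .
\]
Take $s=\lfloor n/2\rfloor$ and $r=\lceil n/\sqrt{k\gamma}\,\rceil$. Since $rk\ge n$, Lemma~\ref{lem:test} applies and gives $D(\tilde u\|u^s)\le\gamma/4$. The hypotheses force $n\ge2^{14}$, so $s(s-1)\ge n^2/8$.

\emph{The algorithm.} Let $\mathcal H$ be the set of maps $h:\Z\to\{1,\dots,b\}$ that take each value exactly $k/b$ times. Let $U$ be the uniform distribution on $\Y=\mathcal H\times\{1,\dots,b\}^m$. The algorithm draws $h$ uniformly from $\mathcal H$ and forms
\[
Y^\circ=(h,B),\qquad B=(h(Z_1),\dots,h(Z_m)).
\]
With probability $p\min\{1,\theta S(Z_{n-s+1},\dots,Z_n)\}$, it outputs $Y^\circ$. Call this event $A$. Otherwise it outputs an independent draw from $U$.

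To define the loss of an output $y=(h,\beta)$, split $\{1,\dots,b\}$ into the pairs $\{2j-1,2j\}$. In each pair, select the value that occurs more often in $\beta$, taking the odd one in a tie. Set $f_y(z)=0$ if $h(z)$ is selected, and $f_y(z)=1$ otherwise. Note that $u(f_y)=1/2$.

\emph{Lautum information.} Fix any source $\nu$, and let $\Delta=\nu-u$. Since $P_{Y|X}(\cdot|x)\ge(1-p)U$ for all $x$,
\[
L(X;Y)\le\log\frac1{1-p}+D(P_Y\|U).
\]
The event $A$ and the pair $Y^\circ$ use disjoint samples. Hence $P_Y=\pi P_{Y^\circ}+(1-\pi)U$, where $\pi=\Pr(A)\le\theta\,\E_{\nu^s}[S]$. The probability $q$ that $h(z)=h(z')$ is the same for all $z\ne z'$, and $\sum_z\Delta(z)=0$. Using $D\le\chi^2$ on each of the $m$ coordinates,
\[
D(P_{Y^\circ}\|U)\le mb\ \E\sum_{j\le b}\Big(\sum_{z:h(z)=j}\Delta(z)\Big)^2=mb\,(1-q)\|\Delta\|_2^2 .
\]
Convexity and~\eqref{eq:sound} now give
\[
D(P_Y\|U)\le\pi D(P_{Y^\circ}\|U)\le\frac{2\theta\,mb\,r}{s(s-1)}\le2^{13}\theta\eps^2r,
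\]
which proves~\eqref{eq:cost}.

\emph{Generalization error.} From now on the source is $u$. Write
\[
2n\,G(X,Y^\circ)=\sum_{i\le n}\big(1-2f_{Y^\circ}(Z_i)\big)=T_1+T_2,
\]
where $T_1$ collects the terms with $i\le m$. The vector $B$ is uniform and independent of $(h,Z_{m+1},\dots,Z_n,A)$. If $N_j$ counts the occurrences of $j$ in $B$, then $T_1=\sum_{j\le b/2}|N_{2j-1}-N_{2j}|$. Each difference has second moment $\eta=2m/b\ge2$ and fourth moment at most $\eta+3\eta^2\le4\eta^2$. By H\"older's inequality its mean absolute value is at least $\sqrt\eta/2$, so $\E T_1\ge\sqrt{mb/8}$. Changing one coordinate of $B$ changes $T_1$ by at most $2$, so $\Var(T_1)\le m$. As $4\eps n\le\sqrt{mb}/4$, Chebyshev's inequality gives
\[
\Pr(T_1\le4\eps n)\le\frac{100}b\le\frac1{10\,n\eps^2}.
\]

Suppose $\theta=1$. Given $Y^\circ$, the variable $T_2$ is a sum of $n-m$ independent fair signs, so $\Pr(T_2<-2\eps n)\le1/(4n\eps^2)$. By Pinsker's inequality, $\Pr(A)=p(1-\frac12\|\tilde u-u^s\|_1)\ge p-\sqrt{\gamma/8}$. A union bound proves~\eqref{eq:often}.

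Suppose $\theta<1$. Given $(B,Z_{m+1},\dots,Z_n,A)$, the map $h$ is still uniform. Swapping the two values of $h$ in every pair, with $B$ held fixed, changes the sign of $T_2$. Thus $T_2$ is conditionally symmetric, and $\Pr(G>\eps|A)\ge\frac9{10}\cdot\frac12$. Moreover, $\Pr(A)\ge p\theta\,\tilde u(S\le1/\theta)$, and
\[
\E_{\tilde u}[(\log S)_+]=D(\tilde u\|u^s)+\E_{u^s}[S(\log S)_-]\le\gamma/4+1/e .
\]
Markov's inequality then yields~\eqref{eq:rare}.
\end{IEEEproof}

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $(\eps^\star)^2\ge c\,\Phi$ for all $n\ge1$, $k\ge2$, $\ell\ge1$ and $\delta\in(0,1/8]$.
\end{Theorem}

\begin{IEEEproof}
An algorithm for a smaller alphabet can be run on a larger one by first merging symbols, and this does not change $\Lambda$. We may therefore round $k$ down to a power of two, which changes $\Phi$ by a factor of at most $2$.

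First take a constant output, and a uniform source on two symbols with losses $0$ and $1$. Then $2nG$ is a sum of $n$ fair signs. Split them into $j=\min\{n,\lceil t/5\rceil\}$ blocks, each of size at least $n/(2j)$. By the Paley--Zygmund inequality and symmetry, a block sum exceeds half the square root of its size with probability at least $3/32$. Hence $G^2>j/(32n)$ with probability at least $2(3/32)^j$. This probability exceeds $\delta$, because either $j=1$ or $j\le2t/5$. So $(\eps^\star)^2\ge\min\{1,t/n\}/160$, which proves the theorem when $t>k$ or $n\Phi<9\cdot2^{30}$.

In the remaining case, set $\eps^2=2^{-30}\Phi$. Then $n\eps^2\ge9$ and $\Phi\le\min\{1,2k/n\}$, so Proposition~\ref{prop:alg} applies. Take $p=1/2$ and
\[
(\theta,\gamma)=\begin{cases}(1,\,1/2),&t<8,\\(16\delta,\,t),&t\ge8.\end{cases}
\]
For $t<8$, the right-hand side of~\eqref{eq:often} is at least $\frac14-\frac19>\frac18\ge\delta$. For $t\ge8$, the bracket in~\eqref{eq:rare} is at least $1/2$, so the right-hand side is at least $1.8\,\delta$. In both cases $\theta\le e^8\delta$ and $\gamma\ge t/16$. By~\eqref{eq:Phi} and~\eqref{eq:cost},
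\[
\Lambda\le\log2+2^{-17}(1+4e^8\ell)\le\ell .
\]
Hence $\eps^\star\ge\eps$.
\end{IEEEproof}

The two theorems also determine the worst expected error.

\begin{Corollary}\label{cor:mean}
For $\ell\ge1$, the supremum of $\E|G|$ over all sources, losses, and algorithms with $\Lambda\le\ell$ is within absolute constant factors of $\sqrt{\Phi_0}$, where $\Phi_0=\min\{1,\ k/n,\ \ell\sqrt k/n\}$.
\end{Corollary}

\begin{IEEEproof}
For $\delta\le1/8$ we have $\Phi_0\le\Phi\le(t/\delta)\Phi_0$. The lower bound follows from Theorem~\ref{thm:lower} with $\delta=1/8$. Integrating the quantiles of $|G|$ gives $\E|G|\le8\int_0^{1/8}\eps^\star\,d\delta$. The upper bound then follows from Theorem~\ref{thm:upper}, since $\sqrt{\log(1/\delta)/\delta}$ is integrable.
\end{IEEEproof}

\begin{Remark}
We have not optimized the constants, and we do not determine the rate as $\ell\to0$.
\end{Remark}

\subsubsection{Comparison with existing bounds}

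The lautum bound of~\cite[Theorem 1]{IEG} is a relaxation of the data processing inequality
\begin{align}\label{eq:dpi}
D\big(\mathrm{Ber}(P_XP_Y(E))\,\|\,\mathrm{Ber}(P_{XY}(E))\big)\le L(X;Y),
\end{align}
which is also the reverse KL bound of Liu \emph{et al.}~\cite[Table I]{LiuFanGunduz}. It is optimal for arbitrary pairs of distributions, but it never certifies a probability below $1-e^{-L(X;Y)}$. The following corollary locates the sample size at which it stops being tight.

\begin{Corollary}\label{cor:threshold}
Fix $\ell>0$. Let $n\to\infty$, and let $k$ and $\eps$ depend on $n$ so that $\eps\to0$ and $n\eps^2\to\infty$. Then, with the supremum taken over all sources, losses, and algorithms with $\Lambda\le\ell$,
\[
\sup P_{XY}(E_\eps)\longrightarrow
\begin{cases}1-e^{-\ell},&\text{if }n\eps^2/\sqrt k\to0,\\ 0,&\text{if }n\eps^2/\sqrt k\to\infty.\end{cases}
\]
\end{Corollary}

\begin{IEEEproof}
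The second case follows from Theorem~\ref{thm:upper} with budget $\max\{\ell,1\}$. In the first case, Hoeffding's inequality gives $P_XP_Y(E_\eps)\le2e^{-2n\eps^2}\to0$, so by~\eqref{eq:dpi} the upper limit is at most $1-e^{-\ell}$. Conversely, fix $p<1-e^{-\ell}$ and round $k$ down to a power of two. For large $n$, Proposition~\ref{prop:alg} applies with $\theta=1$ and $\gamma=n\eps^2/\sqrt k\to0$. It gives $\Lambda\le\log\frac1{1-p}+2^{13}(\eps^2+\sqrt\gamma)$, which is eventually less than $\ell$, and $P_{XY}(E_\eps)\ge p-o(1)$.
\end{IEEEproof}

The supremum over sources in the definition of $\Lambda$ is essential to Theorem~\ref{thm:upper}. Suppose the test is dropped from Proposition~\ref{prop:alg}, so that $Y^\circ$ is released with probability $p$. Under the single source $u$, we then have $P_Y=U$ and $L(X;Y)\le\log\frac1{1-p}$. Yet $P_{XY}(G>\eps)\ge p-1/(n\eps^2)$ for $\eps$ as large as $2^{-7}\min\{1,\sqrt{k/n}\}$, which is the order of the error of an unconstrained algorithm.

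Next, if $I(X;Y)\le\ell$ with $\ell\ge1$, the bounds of~\cite{Bassily,FeldmanSteinke,IEG} give $G^2=O(\ell/(\delta n))$ with probability $1-\delta$. The price of reversing the divergence is thus the factor $\sqrt{k\log(1/\delta)}$ in~\eqref{eq:Phi}. However, Theorem~\ref{thm:upper} cannot be obtained by bounding $I(X;Y)$ in terms of $\Lambda$ and $k$. To see this, let $Y$ be, with probability $1/2$, a uniform choice among the permutations that sort $X$, and otherwise a uniform permutation. By exchangeability $P_Y$ is uniform under every source, so $\Lambda\le\log2$. For fair bits, the event that $Y$ sorts $X$ has probability at least $1/2$ under $P_{XY}$ and $(n+1)2^{-n}$ under $P_XP_Y$. Hence $I(X;Y)\ge\frac12\log\frac{2^n}{n+1}-\log2$.

Finally, the individual-sample bounds of~\cite{Wasserstein,Convexity} give $(\E G)^2\le\frac1{2n}\sum_iL(Z_i;Y)$. The analogous sum of mutual informations is at most $I(X;Y)$, but this sum is not bounded by any function of $\Lambda$. Indeed, take $n\ge2^{18}$, $k\ge n^2$, $\eps=2^{-9}$, $\theta=1$ and $p=\gamma=1/2$ in Proposition~\ref{prop:alg}. Then $\Lambda<1$. The swapping symmetry in its proof shows that $\E G=\Pr(A)\,\E T_1/(2n)\ge2^{-10}$, so the sum grows linearly in $n$. In particular, bounded lautum information under every source does not imply generalization on an infinite alphabet.

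\subsection{Product-Input Bound}

The algorithm above relies on being able to test its source. Testing becomes impossible if each sample may have its own distribution. Let $\Lambda_\otimes$ be the supremum of $L(X;Y)$ over all inputs $P_X=\nu_1\times\cdots\times\nu_n$.

\begin{Theorem}\label{thm:product}
If $\Lambda_\otimes\le\ell$, then for every alphabet size and every source $\mu$,
\[
\E[G^2]\le\frac{4\ell+2}{n},\qquad\text{and hence}\qquad P_{XY}(E_\eps)\le\frac{4\ell+2}{n\eps^2}.
\]
\end{Theorem}

\begin{IEEEproof}
We use the supersample of Steinke and Zakynthinou~\cite{CMI} as the random source in Lemma~\ref{lem:bayes}. Let $W_1,\dots,W_n$ be independent unordered pairs, each made of two independent draws from $\mu$. Under $P_W$, the $i$th coordinate is a uniformly chosen member of $W_i$, independently for each $i$. Every $P_w$ is a product distribution, and the marginal law of $X$ is exactly $\mu^n$.

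Let $X''$ consist of the members left over by $X'$. It is a function of $(W,X')$, has law $\mu^n$, and is independent of $X'$. By Hoeffding's lemma, $\xi=G(X'',y)$ is centered and $\frac1{4n}$-subgaussian given $X'$. So~\eqref{eq:second} gives $\E[G(X'',Y)^2]\le(4\ell+2)/(4n)$.

Given $(X,Y)$, the $i$th coordinate of $X''$ is $Z_i$ with probability $1/2$, and is otherwise an independent draw from $\mu$. Hence $\E[G(X'',Y)|X,Y]=G(X,Y)/2$, and Jensen's inequality completes the proof.
\end{IEEEproof}

\end{document}
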